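# Tight Bounds on the Early Learning of Admissible Heuristics

Claude

*Autonomous unpublished manuscript*

## Abstract

Bramanti-Gregor and Davis convert a heuristic into an admissible one, $h_M$, by learning a table from solved problems, and they propose freezing the table early. We determine what a table frozen after $m$ independent random problems is worth. Let $D$ bound the finite distances in the graph. Suppose that a fixed optimal solver supplies the training solutions, and that heuristic values not covered by the table are mapped to $D$. Then the expected length of the solution returned by A\* exceeds the optimum by at most $D/(m+1)$, whatever the size of the graph or the table. For fixed $m$ and large $D$, a black-box learner that improves the constant must sometimes expand exponentially more nodes. Matching bounds also hold for combinations of heuristics.

Search effort is learned more slowly. With unit arcs and a consistent integer heuristic, the frozen table can make A\* exponentially slower than $A^*(h_M)$ until $m$ is of order $D$. Put $u=\delta(m+1)\ge1$. In this setting, given a bound $W$ on the nodes that $A^*(h_M)$ may expand, we find an optimal solution with probability $1-\delta$ in $DW\,2^{O((D/u)\log 2u)}$ expansions. For $\delta\le1/6$ and $u$ below a small multiple of $D$, this exponent is optimal, up to a constant factor, among learners that remember only the heuristic values along their training solutions.

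## 1 Introduction

A heuristic that overestimates can be made admissible by rescaling it [Davis *et al.*, 1989]. The rescaling requires a table, $MAXH$, of the largest heuristic value that occurs at each distance. In [Bramanti-Gregor and Davis, 1991] this table is learned during problem solving and is proved to converge, with no rate given. Those authors also recommend *early learning*, in which the table is frozen after a few problems. On the 8-puzzle, eight problems were enough to give optimal solutions on their whole sample. We ask what can be guaranteed after so little learning, and whether another method could guarantee more.

For solution quality the answer is exact. With optimal training solutions from a fixed solver, and one small change to the rescaling, the expected excess length after $m$ problems is at most $D/(m+1)$. So $1/\varepsilon$ problems bring it below $\varepsilon D$, although the table may have $D$ or more entries. For fixed $m$ and large $D$, no black-box learner improves the constant without an exponential increase in node expansions. A slightly weaker upper bound applies when A\* learns from its own solutions and the heuristic has finitely many values. It compares the frozen heuristic with those solutions.

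The same matching bounds show how far the composite heuristic of that paper can be strengthened. Its composite of $p$ heuristics multiplies the excess by at most $p$. The strongest admissible monotone combination of $p$ heuristics with $K$ values each multiplies it by about $K^{p-1}$, until it reaches order $D$.

For search effort we assume unit arcs and an integer heuristic that falls by a bounded amount per move. Here early learning can be improved exponentially, by searching with the tables that differ from the learned one in a few entries. We prove a lower bound with the same exponent, up to a constant factor, for learners that keep only heuristic values along solutions. We prove a weaker one for all black-box learners.

The closest guarantees we know are in [Sakaue and Oki, 2022] and [Futuhi and Sturtevant, 2026]. They bound the expected excess of A\* by a training error plus a term of order $\sqrt{|G|/m}$, up to logarithms and the range of the error. The second paper also gives bounds in terms of the size of a pattern database or a network. These results cover richer classes of heuristics than ours, but a parameter count of their kind would charge for every table entry. Corrections that make a learned heuristic admissible on a sample are studied in [Agostinelli *et al.*, 2021] and [Sahay, 2026].

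Several of our tools are borrowed:

- The bound on excess length by the largest overestimate goes back to [Harris, 1974]; see also Theorem 3 of [Futuhi and Sturtevant, 2026].
- At a single distance we use the leave-one-out analysis of closure algorithms [Helmbold *et al.*, 1990; Haussler *et al.*, 1994], and a sequential form of the argument in [Blumer *et al.*, 1987].
- The search of Section 4.2 is in the spirit of limited discrepancy search [Harvey and Ginsberg, 1995]. A related exchange of examples for attempts appears in [Joshi *et al.*, 2025].
- The lower bounds hide an arc, as in [Dechter and Pearl, 1985; Eckerle *et al.*, 2017].

## 2 Notation and Preliminaries

Our notation is as follows.

| | |
|---|---|
| $G$ | Finite directed graph with positive arc lengths. |
| $k(a,b)$ | Distance from $a$ to $b$; $\infty$ if there is no path. |
| $D$ | Known upper bound on the finite distances in $G$. |
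| problem | A pair $(s,t)$ with $k(s,t)<\infty$. A solution is a simple path from $s$ to $t$. |
| $C^*$, $C$ | Optimal length, and length of the solution returned. The *excess* is $C-C^*$. |
| $H(a,b)$, $h(n)$ | Non-negative heuristic with $H(a,a)=0$; $h(n)=H(n,t)$. |
| $A^*(h)$ | A\* with evaluator $f=g+h$. It reopens nodes, breaks ties arbitrarily, and halts on selecting $t$. |
| $P_1,\dots,P_m$ | Training problems, $m\ge1$. |
| $P_0$ | Test problem. All $m+1$ problems are independent and have the same arbitrary distribution. |

The definitions of [Bramanti-Gregor and Davis, 1991] are

(2.1) $\quad MAXH(x)=\max\{H(a,b):k(a,b)\le x\},\qquad h_M(n)=\min\{x:h(n)\le MAXH(x)\}.$

To treat combinations of heuristics at the same time, we give each pair of nodes a *reading* $\varphi(a,b)$ in a set $\Phi$. A *scheme* is a closure operator on $\Phi$, that is, a monotone map with $A\subseteq\mathrm{cl}\,A=\mathrm{cl}\,\mathrm{cl}\,A$. We assume that $\varphi(a,a)$ is a fixed reading $0\in\mathrm{cl}\,\emptyset$. Put

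(2.2) $\quad M(x)=\mathrm{cl}\{\varphi(a,b):k(a,b)\le x\},\qquad h_M(n)=\min\big(\{x\ge0:\varphi(n,t)\in M(x)\}\cup\{D\}\big).$

This heuristic is admissible. The cap $D$ affects only nodes that cannot reach $t$.

Three schemes are of interest. In each, $\varphi=(H_1,\dots,H_p)$ and vectors are ordered coordinatewise.

- *Single.* Here $p=1$, and $\mathrm{cl}\,A$ consists of the values at most $\max(A\cup\{0\})$. This gives (2.1).
- *Composite.* Here $\mathrm{cl}\,A$ consists of the vectors below the coordinatewise maximum of $A\cup\{0\}$. This gives the maximum of the $p$ separately rescaled heuristics, which is the composite of the 1991 paper.
- *Joint.* Here $\mathrm{cl}\,A$ consists of the vectors below some member of $A\cup\{0\}$.

The joint scheme gives the strongest admissible monotone combination. Indeed, let $\xi$ be non-decreasing with $\xi(\varphi(a,b))\le k(a,b)$ for all pairs. If $n$ can reach $t$, some pair at distance at most $h_M(n)$ has a reading that dominates $\varphi(n,t)$. Hence $\xi(\varphi(n,t))\le h_M(n)$.

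A *sample* is a reading $\varphi(a,b)$ together with the length of some path from $a$ to $b$. We assume that every node on every training solution is sampled, paired with the goal and with the length of the rest of that solution. Other samples may be added freely. The *quadratic learning* of the 1991 paper pairs each selected node with all its ancestors, so it takes the required samples on selecting the goal.[1]

Let $\Gamma M(x)$ be the closure of the readings sampled with length at most $x$. Define $\Gamma h_M$ by (2.2), with $\Gamma M$ in place of $M$. Since $\Gamma M(x)\subseteq M(x)$,

(2.3) $\quad \Gamma h_M\ge h_M.$

In the single scheme we write $\Gamma MAXH(x)$ for the largest member of $\Gamma M(x)$.

We have changed the original rule in one respect. Values are capped at $D$, and a reading that the table does not cover receives $D$ instead of the raw value $h(n)$. Our upper bounds on $C$ remain true for any smaller non-negative heuristic, and so for the original rule capped at $D$.

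The lower bounds concern arbitrary black-box *learners*, which may be randomized. A learner receives the training problems with optimal solutions and may inspect, without charge, the connected components that contain them. It then receives $P_0$. Starting from $s$ and $t$, it may expand any node it has generated, either forward or backward, and may evaluate $\varphi$ on nodes it has seen. The path it returns must consist of arcs it has listed.

[1] We take lengths to be measured along the path that is returned.

## 3 Solution Quality after Early Learning

An overestimate of size $z$ on a solution path means that the test problem sets a record, against all the training problems, throughout an interval of $z$ distances. At any one distance a record is unlikely. We first turn this observation into upper bounds, and then show that it loses nothing. Proofs are in the appendix.

### 3.1 Learning from a fixed solver

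Define the *record rate* of a scheme by

(3.1) $\quad \beta_m=\sup\ \Pr\big[A_0\not\subseteq\mathrm{cl}(A_1\cup\dots\cup A_m)\big].$

The supremum is over independent, identically distributed finite subsets $A_i$ of $\Phi$ whose distribution has finite support. For a single real-valued heuristic, $\beta_m=1/(m+1)$ (Proposition 3.3).

**Theorem 3.1 (Early Learning Theorem).** Suppose every training problem is solved by the same solver, run independently on each. Let $C'$ be the length of that solver's solution to $P_0$. There is a random variable $\sigma\ge0$ with $E[\sigma]\le\beta_mD$ such that, on $P_0$, $A^*(\Gamma h_M)$ returns a solution with $C\le C'+\sigma$ and expands only nodes with $k(s,n)+h_M(n)\le C'+\sigma$. In particular, if the solver is optimal,
$$E[C-C^*]\le\beta_mD.$$

For the 8-puzzle, $D=31$. Eight optimal solutions therefore leave an expected excess below 3.5 moves, for every heuristic and every distribution of problems.

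The 1991 paper also describes *constant* and *linear* learning, which sample only pairs that begin at $s$. They have no such guarantee. Take one problem with a path $s,n,t$ of two unit arcs and a second path of length $D>2$. Let $H(n,t)=D$ and let $H$ vanish elsewhere. Neither rule ever records this value, and the excess stays at $D-2$.

### 3.2 Learning from one's own solutions

When A\* learns as it goes, the solver changes from one problem to the next. This costs at most a logarithmic factor.

**Theorem 3.2.** Suppose the scheme has a finite number $N$ of closed sets. Let the training problems be solved in order by any procedure, which may use what it has learned from earlier problems. Let $C_1,\dots,C_m$ be the lengths of its solutions. Then the solution that $A^*(\Gamma h_M)$ returns for $P_0$ satisfies
$$E[C]\le E\Big[\frac{C_1+\dots+C_m}{m}\Big]+\frac{D\ln N}{m}.$$

For the composite of $p$ heuristics with $K$ possible values each, including $0$, we have $N=K^p$. The theorem applies to quadratic learning as it is actually run. It does not assert that the training solutions are good.

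### 3.3 The price of combining heuristics

Call a set of readings *independent* if none of them lies in the closure of the others. Let $d$ be the supremum of the sizes of finite independent sets.

**Proposition 3.3.**

(a) For every scheme, $\displaystyle\frac{\min(d,m+1)}{e(m+1)}\le\beta_m\le\frac d{m+1}$.

(b) For the composite of $p$ real-valued heuristics,
$$\frac p{m+1}\Big(1-\big(1-\tfrac1p\big)^{m+1}\Big)\le\beta_m\le\frac p{m+1}.$$
In particular, $\beta_m=1/(m+1)$ when $p=1$.

(c) For the joint scheme with values in $\{0,\dots,K-1\}$, $K\ge2$, we have $K^{p-1}/p\le d\le K^{p-1}$. With real values and $p\ge2$, we have $\beta_m=1$ for every $m$.

### 3.4 A matching lower bound

Blind search has no excess, so a lower bound must take effort into account. The next theorem allows the competing learner exponentially more effort than either version of A\*.

**Theorem 3.4 (Quality Lower Bound).** Fix a scheme, $m\ge1$ and $0<\varepsilon<1$. For every sufficiently large integer $D$ and every learner, there are a graph, readings and a distribution of problems for which (a) or (b) holds. The graph has unit arcs, in- and out-degrees at most 3, and finite distances at most $D$.

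(a) The learner's expected excess is at least $(\beta_m-\varepsilon)D$.

(b) On some problem of positive probability, the learner makes more than $2^{\varepsilon D/10}$ expansions on average. Both $A^*(h_M)$ and $A^*(\Gamma h_M)$, whatever the training problems, solve this problem optimally in at most $2D$ expansions.

Consider the learners whose expected effort on each problem is within a factor $2^{o(D)}$ of that of $A^*(\Gamma h_M)$. By Theorems 3.1 and 3.4, the best worst-case excess among them is $(\beta_m-o(1))D$, and early learning attains it. This holds for every scheme, including those for which we have no formula for $\beta_m$. In particular, the strongest combination of two real-valued heuristics admits no worst-case guarantee below $(1-o(1))D$ for any fixed $m$.

## 4 Search Effort after Early Learning

In this section arcs have unit length, $D$ is an integer, and there is a single integer-valued heuristic. For some positive integer $L$, we assume

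(4.1) $\quad H(a,t)\le H(b,t)+L\quad$ for every arc $(a,b)$ and every node $t$.

The case $L=1$ is consistency. Training solutions come from a fixed optimal solver.

Let $W(P)$ be the number of nodes reachable from $s$ by a path on which $g+h_M\le C^*$ throughout. These are the nodes that $A^*(h_M)$ selects when ties are broken unfavorably.

### 4.1 A\* with a frozen table

Theorem 3.1 confines the search to a slightly enlarged contour of $h_M$. The enlargement can contain almost the whole graph.

**Proposition 4.1.** Let $D\ge6$ be a multiple of 3. There are a graph, a consistent heuristic and a distribution of problems such that $W(P)=D+1$ for every problem in the distribution, while $A^*(\Gamma h_M)$ makes at least $2^D-1$ expansions with probability at least $1-3m/(D-3)$.

Each problem in this example has only one solution, and the table covers every value of $h$ after the first problem. The example therefore applies to quadratic learning with the original rule as well.

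### 4.2 Searching near the learned table

A typical test problem needs only about $D/m$ entries of the table to be raised. We can afford to guess them.

Fix $0<\delta<1$ with $u=\delta(m+1)\ge1$. Form a *candidate* table $\theta$ by choosing a set $Y\subseteq\{1,\dots,D\}$ with $|Y|\le D/u$, and a number $z_x\in\{0,\dots,L\}$ for each $x\in Y$. Put $\theta(0)=0$ and

(4.2) $\quad \theta(x)=\begin{cases}\theta(x-1)+z_x&\text{if }x\in Y,\\ \Gamma MAXH(x)&\text{otherwise.}\end{cases}$

Given a bound $W$, and a problem with $s\ne t$, execute the following.

(4.3) For each candidate $\theta$ and each $c=1,\dots,D$:

> Search breadth-first from $s$ to depth $c$, discarding duplicates.
>
> Keep a node $n$ at depth $j\ge1$ only if $h(n)\le\theta(c-j)$.
>
> Stop this search when it finds $t$ or has made $W$ expansions.

Then return the shortest solution found.

**Theorem 4.2.** Assume (4.1), and suppose $W(P)\le W$ for every problem in the distribution. Then (4.3) makes at most
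$$DW\,\big(e(L+1)u\big)^{D/u}$$
expansions, and it returns an optimal solution to $P_0$ with probability at least $1-\delta$.

For fixed $\delta$ and $L$, the overhead is $D\cdot2^{O(D\log m/m)}$, where Proposition 4.1 gives about $2^D/D$ for A\*. If no bound $W$ is known, the searches may be interleaved. With probability at least $1-\delta$, an optimal solution is then in hand within the stated number of expansions, with $W(P_0)$ in place of $W$. It is not certified as optimal.

### 4.3 A matching lower bound

A *profile learner* retains from training only the sequence of heuristic values along each solution. It may use these values in any way. Procedure (4.3) is a profile learner when its table is built from the solutions alone. On the graphs used below, so is any learner that retains only the table produced by constant, linear or quadratic learning.

**Theorem 4.3 (Effort Lower Bound).** Let $0<\delta\le1/6$, $u=\delta(m+1)\ge1$ and $r=\lfloor D/(35u)\rfloor\ge1$. For every learner there are a graph, a consistent integer heuristic and a distribution of problems with the following properties. The graph has unit arcs, in- and out-degrees at most 2, and finite distances at most $D$. Every problem in the distribution has $W(P)\le2D$. With probability greater than $\delta$, the learner finds no solution to $P_0$ in its first $Q$ expansions, where

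(a) $Q=\frac12(6u)^r$ for a profile learner;

(b) $Q=\frac12\,2^r$ for an arbitrary learner.

Since $\log_2D\le\log_2u+D/u$, factors polynomial in $D$ are absorbed once $D/u$ exceeds a suitable constant. In that range, for fixed $L$ and $\delta\le1/6$, the best worst-case overhead of a profile learner is therefore
$$2^{\Theta((D/u)\log2u)}.$$
We do not claim that the logarithm is necessary for learners that also remember the branches they rejected.

## 5 Conclusion

With a fixed optimal solver for the training problems, early learning achieves an expected excess of at most $\beta_mD$. For fixed $m$ and large $D$, nothing better is possible at comparable effort. The rate is $1/(m+1)$ for one heuristic and at most $p/(m+1)$ for the composite of $p$ heuristics. Stronger combinations pay in proportion to the size of their largest independent set.

Effort behaves differently. A table that gives nearly optimal solutions can still make A\* exponentially slow. Under the assumptions of Section 4, searching among nearby tables reduces the exponent from order $D$ to order $(D/u)\log2u$, and no profile learner does better by more than a constant factor in the range stated there.

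Our lower bounds use graphs built for the purpose. They leave open how much faster learning is in a particular domain, such as the sliding tile puzzles.

## Appendix. Proofs

For a solution $\pi$ of $(s,t)$, let $|\pi|$ be its length. Let $A_\pi(x)$ be the set of readings $\varphi(n,t)$ of those nodes $n$ of $\pi$ from which the rest of $\pi$ has length at most $x$. Let $\sigma(\pi)$ be the measure of
$$\{x\in[0,D):A_\pi(x)\not\subseteq\Gamma M(x)\}.$$

**Lemma A.1.** For every solution $\pi$, each node selected by $A^*(\Gamma h_M)$ has $f\le|\pi|+\sigma(\pi)$. In particular, $C\le|\pi|+\sigma(\pi)$.

*Proof:* Let $n$ lie on $\pi$, with remaining length $y$. If $y\le x<\Gamma h_M(n)$, then $x<D$, and $\varphi(n,t)$ belongs to $A_\pi(x)$ but not to $\Gamma M(x)$. Hence $\Gamma h_M(n)\le y+\sigma(\pi)$.

Just before any selection, let $n$ be the last node of $\pi$ that has been generated with $g(n)$ at most its distance from $s$ along $\pi$. Such a node exists, because $s$ qualifies. If $n$ were closed, it would differ from $t$ and would have been expanded with its present $g$-value. The next node of $\pi$ would then qualify too. So $n$ is on Open, and $f(n)\le(|\pi|-y)+y+\sigma(\pi)$. The selected node has no larger $f$-value. Δ

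**Proof of Theorem 3.1.** Let $\pi_i$ be the solver's solution to $P_i$, for $0\le i\le m$. For each $x$, the sets $A_{\pi_i}(x)$ are independent and identically distributed. Also, $\Gamma M(x)$ contains the closure of the union of those with $i\ge1$. Thus $\Pr[A_{\pi_0}(x)\not\subseteq\Gamma M(x)]\le\beta_m$.

Integrating over $[0,D)$ gives $E[\sigma(\pi_0)]\le\beta_mD$. Now apply Lemma A.1, noting that $k(s,n)+h_M(n)\le f(n)$ by (2.3). Δ

**Proof of Theorem 3.2.** Let $\pi_i$ be the solution found for $P_i$. For a closed set $S$, let $q_i(x,S)$ be the probability that $A_{\pi_i}(x)\not\subseteq S$, given the history before $P_i$ is drawn. Fix $x$ and put
$$Z_j(S)=\mathbf 1\big[A_{\pi_i}(x)\subseteq S\text{ for all }i\le j\big]\,\exp\sum_{i\le j}q_i(x,S).$$
Since $(1-q)e^q\le1$, this is a supermartingale, and $E[Z_m(S)]\le1$.

The indicator equals 1 for the closed set $S=\Gamma M(x)$. So $\exp\sum_iq_i(x,\Gamma M(x))\le\sum_SZ_m(S)$, and Jensen's inequality gives

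(A.1) $\quad E\sum_{i=1}^mq_i(x,\Gamma M(x))\le\ln N.$

Now fix the whole training history and an index $i$. Restore the procedure to its state before $P_i$, and let it solve $P_0$ with fresh randomness. Apply Lemma A.1 to the resulting path. The conditional expectation of $C$ is at most
$$E[C_i\mid\text{history before }P_i]+\int_0^Dq_i(x,\Gamma M(x))\,dx.$$
Average over $i$, take expectations, and use (A.1). Δ

**Proof of Proposition 3.3.** (a) Call $i\in\{0,\dots,m\}$ a record if $A_i$ contains a reading outside the closure of the union of the other $m$ sets. Choose one such reading for each record. The chosen readings are distinct and independent, so there are at most $d$ records. By symmetry, $0$ is a record with probability at most $d/(m+1)$.

For the lower bound, take $\min(d,m+1)$ independent readings. Give each singleton probability $1/(m+1)$, and give the remaining probability to $\emptyset$. A given singleton is missed by $m$ draws with probability $(1-\frac1{m+1})^m\ge1/e$.

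(b) Each member of an independent set is the strict maximum of that set in some coordinate. Hence $d\le p$.

For the lower bound, choose a point on a uniformly random axis, at a uniformly random height in $\{1,\dots,J\}$. Suppose $i$ training points share the axis of the test point. The test point is then strictly highest with a probability that tends to $1/(i+1)$ as $J\to\infty$. Finally,
$$\sum_{i=0}^m\binom mi\frac{p^{-i}(1-1/p)^{m-i}}{i+1}=\frac p{m+1}\Big(1-\big(1-\tfrac1p\big)^{m+1}\Big).$$

(c) The independent sets are the antichains that omit $0$. Two vectors that agree in their first $p-1$ coordinates are comparable, so $d\le K^{p-1}$. The $K^p-1$ non-zero vectors fall into $p(K-1)$ antichains according to their coordinate sum. One of these has at least $K^{p-1}/p$ members.

With real values and $p\ge2$ there are arbitrarily large antichains. The uniform distribution on one of size $J$ has record probability $(1-1/J)^m$, which tends to 1. Δ

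**Lemma A.2.** Suppose one random arc is added to a graph, leaving the readings unchanged, and each node is an endpoint of it with probability at most $\eta$. Suppose the learner's prior information and random choices are independent of this arc. If the learner makes $X$ expansions when the arc is absent, then it lists the arc, when present, with probability at most $\eta E[X]$. It does so within $Q$ expansions with probability at most $\eta Q$.

*Proof:* The two runs agree until an endpoint is expanded. The run without the arc is independent of the arc. Apply the union bound to the nodes it expands. Δ

**Proof of Theorem 3.4.** Choose sets $B_1,\dots,B_J$, with positive probabilities $\nu_1,\dots,\nu_J$, for which the probability in (3.1) is at least $\beta_m-\varepsilon/3$. Let $\kappa=\max_j|B_j|$ and $\ell=\lfloor\varepsilon D/8\rfloor$.

For each $j$, build a separate component with a problem $(s_j,t_j)$ of probability $\nu_j$. It contains:

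- a *plain path* of length $D$ from $s_j$ to $t_j$;
- a second path from $s_j$ that passes through $\kappa$ *gate* nodes and then enters the root of a complete binary out-tree of depth $\ell$;
- a complete binary in-tree of depth $\ell$, rooted at $t_j$.

Paired with $t_j$, the gate nodes carry the readings in $B_j$, padded with $0$. Every other pair has reading $0$.

To *open* the component, add an arc from a uniformly random leaf of the out-tree to a uniformly random leaf of the in-tree. This creates a solution of length $\kappa+2\ell+2$, which is at most $\varepsilon D/3$ for large $D$. Choose these arcs independently. Let $G_I$ be the graph in which exactly the components in $I$ are open.

Call $(I,j)$ *novel* if $B_j\not\subseteq\mathrm{cl}\bigcup_{i\in I}B_i$. In that case $j\notin I$. In $G_I$, every $M(x)$ lies within $\mathrm{cl}\bigcup_{i\in I}B_i$. So some gate node of component $j$ has $h_M=\Gamma h_M=D$, and its $f$-value exceeds $D$. All nodes of the plain path have $f\le D$. Both versions of A\* therefore return the plain path, which is the only solution, in at most $D+\kappa\le2D$ expansions.

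Suppose (b) never holds. Then for every novel $(I,j)$ and every choice of arcs, the learner averages at most $2^{\varepsilon D/10}$ expansions on problem $j$ in $G_I$.

Now open all the components. Let $I$ be the set of indices drawn in training, and let $j$ be the index of $P_0$. The pair $(I,j)$ is novel with probability at least $\beta_m-\varepsilon/3$.

Fix a novel pair. On training sequences whose index set is $I$, the learner sees exactly what it would see in $G_I$. Apply Lemma A.2 with $\eta=2^{-\ell}$, conditionally on each such sequence, and sum over the sequences. The probability that the index set is $I$, and that the learner then lists the added arc when given problem $j$, is at most $2^{\varepsilon D/10-\ell}$.

Weight this by $\nu_j$ and sum over the novel pairs. The total is at most $2^{J+\varepsilon D/10-\ell}$, which is at most $\varepsilon/3$ for large $D$. Thus, with probability at least $\beta_m-2\varepsilon/3$, the learner can return only the plain path. Its expected excess is at least
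$$(\beta_m-2\varepsilon/3)(1-\varepsilon/3)D\ge(\beta_m-\varepsilon)D.$$
Some fixed choice of arcs attains this average, which gives (a). Δ

In the constructions for Section 4, $H(a,b)=0$ unless $b$ is the goal of the component containing $a$. We call $H(n,t)$ the *value* of $n$.

**Proof of Proposition 4.1.** Write $D=3J$. There are $J-1$ equally likely problems, in separate components. Component $i$ contains a path of length $D$ from $s_i$ to $t_i$. The node $x$ steps from $t_i$ has value $\lfloor x/3\rfloor$, except that the value is $i$ when $x$ is $3i-2$ or $3i-1$.

A second arc from $s_i$ enters a complete binary out-tree whose $2^D-1$ nodes lie at depths $1,\dots,D$ from $s_i$. A tree node at depth $g$ has value $\max(J+1-g,0)$. Values fall by at most 1 along each arc, so the heuristic is consistent.

Tree nodes cannot reach a goal, so $MAXH(D-1)=J-1$. The root of the tree therefore has $g+h_M=D+1$, and $W(P)=D+1$.

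After one training problem, $\Gamma MAXH(x)\ge\lfloor x/3\rfloor$ for $x\le D$. Hence $\Gamma h_M\le3h$, and every tree node has $f\le\max(D+3-2g,\,g)\le D+1$.

Suppose the test problem $i$ did not occur in training. Then $\Gamma MAXH(3i-1)=i-1$, so the node $3i-2$ steps from $t_i$ has $f=D+2$. The goal cannot be reached until this node is expanded, and the whole tree is expanded first. The probability of this case is $(1-\frac1{J-1})^m\ge1-3m/(D-3)$. Δ

**Proof of Theorem 4.2.** Since $u\ge1$, the number of candidates is at most
$$\sum_{j\le D/u}\binom Dj(L+1)^j\le\big((L+1)u\big)^{D/u}\sum_{j=0}^D\binom Dju^{-j}\le\big(e(L+1)u\big)^{D/u}.$$
This gives the bound on expansions.

Let $\pi_0$ be the solver's solution to $P_0$, and put $F(x)=\max A_{\pi_0}(x)$. The function $F$ is non-decreasing, $F(0)=0$, and $F\le MAXH$. By (4.1), $F(x)\le F(x-1)+L$.

Let $Y=\{x\in\{1,\dots,D\}:F(x)>\Gamma MAXH(x)\}$. As in the proof of Theorem 3.1, each $x$ lies in $Y$ with probability at most $1/(m+1)$. By Markov's inequality, $|Y|\le D/u$ with probability at least $1-\delta$. Assume this event.

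Put $\theta=\max(F,\Gamma MAXH)$. This is non-decreasing and agrees with $\Gamma MAXH$ outside $Y$. For $x\in Y$,
$$\theta(x-1)\le\theta(x)=F(x)\le\theta(x-1)+L.$$
So $\theta$ is a candidate. Moreover $\theta\le MAXH$.

Consider the search with this $\theta$ and $c=C^*$. A node kept at depth $j$ has $h(n)\le MAXH(C^*-j)$, and hence $j+h_M(n)\le C^*$. The start satisfies the last inequality by admissibility. All kept nodes are therefore counted in $W(P_0)$, and the limit $W$ does not cut the search short.

The $j$th node of $\pi_0$ has $h(n)\le F(C^*-j)\le\theta(C^*-j)$. It cannot be reached at a smaller depth, because $\pi_0$ is optimal. By induction it is kept at depth $j$. Thus $t$ is found at depth $C^*$. Δ

**Proof of Theorem 4.3.** Put $q=\lceil6u\rceil$. Then $6\le q\le\min(7u,m+1)$ and $5qr\le D$. There are $q$ hard problems $(s_i,t_i)$, in separate components, each of probability $1/(m+1)$. The remaining probability goes to a problem with $s=t$ on an isolated node.

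*Values.* Each hard component has levels $0,\dots,5qr$, and every arc descends one level. The goal is at level $0$ and the start is at level $5qr$. Levels $0,\dots,qr$ have value $0$.

For $1\le j\le2qr$, *cell* $j$ consists of levels $qr+2j-1$ and $qr+2j$. Their base values are $j-1$ and $j$. To *raise* cell $j$ is to change the first of these values to $j$. Whichever cells are raised, values fall by at most 1 per level. Divide the cells into $r$ *windows* of $2q$ consecutive cells.

*Keys.* For each problem $i$ and window $w$, we choose a set $O_{iw}$ of cells in that window, and a *key* $a_{iw}\in O_{iw}$.

- For (a), let $a_{1w},\dots,a_{qw}$ be distinct cells of the window, chosen uniformly at random. Let $O_{iw}$ be the window with the keys of the other problems removed. Put $B=q+1$.
- For (b), let $O_{iw}$ be the $i$th pair of cells in the window. Choose each key uniformly and independently from its pair. Put $B=2$.

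Different windows are treated independently. In both cases $|O_{iw}|=B$, and $a_{iw}$ is the only member of $O_{iw}$ that is a key of any problem.

*Graph.* Each way of raising exactly one cell from each of $O_{i1},\dots,O_{ir}$ gives a sequence of values from level $5qr$ down to level $qr$. Merge the common prefixes of these sequences. The result is an out-tree rooted at $s_i$, with out-degree at most 2 and $B^r$ leaves.

Levels $0,\dots,qr-1$ form a complete binary in-tree rooted at $t_i$. It has $2^{qr-1}\ge(q+1)^r\ge B^r$ leaves. Add one arc, from the out-tree leaf whose path raises the keys $a_{i1},\dots,a_{ir}$ to a uniformly random in-tree leaf. The heuristic is consistent, and problem $i$ has exactly one solution.

*Effort of $A^*(h_M)$.* The only out-tree nodes that can reach a goal are those on the solutions. So $MAXH$ is the base sequence with exactly the keys raised. A node at level $x$ has $g+h_M\le C^*$ if and only if its value is at most $MAXH(x)$.

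A path counted in $W(P)$ therefore raises only keys. It has raised the key in every window it has completed. In its current window it has raised either the key or nothing. This leaves at most two nodes per level, with one each at the first and last levels. Hence $W(P)\le10qr\le2D$.

*Effort of the learner.* The probability that $P_0$ is a hard problem that did not occur in training is
$$\frac q{m+1}\Big(1-\frac1{m+1}\Big)^m\ge\frac{6\delta}e.$$
Condition on such a sequence of problems, and let $i$ be the test problem. Condition also on the keys and added arcs of all the other problems.

In case (a), this fixes all the training profiles. In case (b), it fixes all the training components. In both cases it fixes the sets $O_{iw}$, and therefore the whole of component $i$ apart from its added arc. The keys $a_{iw}$ remain independent and uniform on their sets.

Each node is thus an endpoint of the added arc with probability at most $B^{-r}$. Since $Q\le B^r/2$, Lemma A.2 shows that the learner lists this arc within $Q$ expansions with probability at most $1/2$. Without it the learner has no solution. The probability of failure is at least $3\delta/e>\delta$, and some fixed choice of keys and arcs attains this average. Δ

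## References

[Agostinelli *et al.*, 2021] Agostinelli F., McAleer S., Shmakov A., Fox R., Valtorta M., Srivastava B., and Baldi P., Obtaining approximately admissible heuristic functions through deep reinforcement learning and A\* search, *ICAPS Workshop on Planning and Reinforcement Learning*, 2021.

[Blumer *et al.*, 1987] Blumer A., Ehrenfeucht A., Haussler D., and Warmuth M.K., Occam's razor, *Information Processing Letters* 24, 1987.

[Bramanti-Gregor and Davis, 1991] Bramanti-Gregor A. and Davis H.W., Learning admissible heuristics while solving problems, *Proceedings of IJCAI*, 1991.

[Davis *et al.*, 1989] Davis H.W., Bramanti-Gregor A., and Chen X., Towards finding optimal solutions with non-admissible heuristics: a new technique, *Proceedings of IJCAI*, 303-308, 1989.

[Dechter and Pearl, 1985] Dechter R. and Pearl J., Generalized best-first search strategies and the optimality of A\*, *Journal of the ACM* 32, 1985.

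[Eckerle *et al.*, 2017] Eckerle J., Chen J., Sturtevant N.R., Zilles S., and Holte R.C., Sufficient conditions for node expansion in bidirectional heuristic search, *Proceedings of ICAPS*, 2017.

[Futuhi and Sturtevant, 2026] Futuhi E. and Sturtevant N.R., Learning admissible heuristics for A\*: theory and practice, *Proceedings of ICLR*, 2026; arXiv:2509.22626.

[Harris, 1974] Harris L.R., The heuristic search under conditions of error, *Artificial Intelligence* 5, 1974.

[Harvey and Ginsberg, 1995] Harvey W.D. and Ginsberg M.L., Limited discrepancy search, *Proceedings of IJCAI*, 1995.

[Haussler *et al.*, 1994] Haussler D., Littlestone N., and Warmuth M.K., Predicting {0,1}-functions on randomly drawn points, *Information and Computation* 115, 1994.

[Helmbold *et al.*, 1990] Helmbold D., Sloan R., and Warmuth M.K., Learning nested differences of intersection-closed concept classes, *Machine Learning* 5, 1990.

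[Joshi *et al.*, 2025] Joshi N., Li G., Bhandari S., Kasiviswanathan S.P., Ma C., and Srebro N., Learning to answer from correct demonstrations, arXiv:2510.15464, 2025.

[Sahay, 2026] Sahay S., Learning empirically admissible neural heuristics for combinatorial search, arXiv:2606.04860, 2026.

[Sakaue and Oki, 2022] Sakaue S. and Oki T., Sample complexity of learning heuristic functions for greedy-best-first and A\* search, *Proceedings of NeurIPS*, 2022.
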